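# Accurate Bethe Minima That Belief Propagation Cannot Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation and double-loop algorithms search for the same stationary points of the Bethe free energy, but only the latter are guaranteed to find one. The value of this guarantee is disputed, because failure of belief propagation is often taken to mean that the approximation itself has broken down. On the basis of simulations, Heskes, Albers, and Kappen (2003) suggested that there is a "middle range" in which message passing fails while the minimum is still accurate. Here we prove that this range exists and that the gap can be as large as possible. We construct binary models whose Bethe free energy has a single stationary point, which is asymptotically exact and is reached geometrically by double-loop algorithms. Belief propagation, started from uniform messages, fails on them for *every* order of updates and *every* damping of the messages, even if these are chosen adaptively. Its mean error can be made arbitrarily close to one. Bounded degree suffices if no message is updated much more than the others.

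## 1 Introduction

Fixed points of loopy belief propagation are stationary points of the Bethe free energy (Yedidia et al., 2001). When the messages do not settle, one can minimize the free energy directly with a double-loop algorithm (Yuille, 2002; Heskes et al., 2003). This is only useful if the minimum is then worth finding. Early experiments suggested that it is not (Murphy et al., 1999; Welling and Teh, 2001), whereas those in (Heskes et al., 2003) pointed to a middle range in which it is. Simulations cannot settle the matter, since another update order or more damping might always have done the job. The goal of this article is to settle it by proof.

Section 2 defines the algorithms that we compare. In Section 3 we show that one convexity condition makes double-loop algorithms fast and, on graphs without short loops, makes the Bethe approximation accurate. In Section 4 we build models that satisfy this condition while belief propagation follows an essentially arbitrary dynamical system. A suitable choice of this system gives the main result, Theorem 4.3. Section 5 gives a simpler example among Boltzmann machines, and Section 6 discusses consequences and limitations.

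## 2 Bethe Free Energy and Belief Propagation

We consider distributions

$$P(x)=\frac1Z\prod_\alpha\Psi_\alpha(x_\alpha),\qquad x\in\{0,1\}^N,$$

with strictly positive potentials. Variable $i$ belongs to $d_i\ge2$ clusters $\alpha$ and has exact marginal $p_i=P(x_i=1)$. The *girth* is the length of the shortest cycle in the bipartite graph of variables and clusters. We write $S$ for the binary entropy, KL for the divergence between Bernoulli distributions, and $\nabla^2F[\delta]$ for the quadratic form of a Hessian.

The Bethe free energy of cluster marginals $Q_\alpha$ with common single-node marginals $q_i$ is

$$F_{\rm Bethe}(Q)=\sum_\alpha\sum_{x_\alpha}Q_\alpha(x_\alpha)\log\frac{Q_\alpha(x_\alpha)}{\Psi_\alpha(x_\alpha)}+\sum_i(d_i-1)S(q_i).\tag{1}$$

As in (Welling and Teh, 2001), we eliminate the cluster marginals. With $\Phi_\alpha(q)$ the minimum of the term for $\alpha$ at given $q$, this leaves

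$$F(q)=\sum_\alpha\Phi_\alpha(q)+\sum_i(d_i-1)S(q_i).\tag{2}$$

For $q\in(0,1)^N$, exponential family duality gives the minimizer and the derivatives:

$$Q_\alpha\propto\Psi_\alpha\,e^{\sum_{i\in\alpha}u_{\alpha i}x_i},\qquad\partial_i\Phi_\alpha=u_{\alpha i},\qquad\nabla^2\Phi_\alpha=C_\alpha^{-1},\tag{3}$$

where $C_\alpha$ is the covariance matrix of $Q_\alpha$. Since $|\operatorname{logit}q_i-u_{\alpha i}|$ is at most the oscillation of $\log\Psi_\alpha$, we have, uniformly in $q$,

$$\partial_iF=\sum_{\alpha\ni i}u_{\alpha i}-(d_i-1)\operatorname{logit}q_i=\operatorname{logit}q_i+O(1).\tag{4}$$

Any minimizer $q^*$ is therefore interior. We call the Bethe approximation *asymptotically exact* along a sequence of models if

$$\frac1N\sum_i|p_i-q_i^*|\to0\quad\text{and}\quad\frac1N\,|\log Z+F(q^*)|\to0 .$$

Belief propagation stores normalized messages $\mu_{\alpha\to i}$. The belief $b_i$ is the probability of $x_i=1$ under $\prod_{\alpha\ni i}\mu_{\alpha\to i}$. Each message has a *target*

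$$T_{\alpha\to i}(x_i)\propto\sum_{x_{\alpha\setminus i}}\Psi_\alpha(x_\alpha)\prod_{l\in\alpha\setminus i}\ \prod_{\beta\ni l,\ \beta\ne\alpha}\mu_{\beta\to l}(x_l).\tag{5}$$

Fixed points correspond one-to-one to stationary points of $F$, the log-odds of $\mu_{\alpha\to i}$ being $\operatorname{logit}q_i-u_{\alpha i}$. A *schedule* chooses, at each time and for each message, a step size $a\in[0,1]$, and performs the updates

$$\mu_{\alpha\to i}\Leftarrow(1-a)\,\mu_{\alpha\to i}+a\,T_{\alpha\to i}\tag{6}$$

simultaneously. The choices may depend on the model and on the whole history. This covers parallel, sequential, random, residual, and tree-based orders. It also covers damping in the log domain, which likewise places the new message between the old one and its target.

A schedule is *$K$-fair* if time can be cut into rounds such that the step sizes of each message sum to at most $K$ in every round, and to at least 1 in every completed round. Sweeps in any order, with any common step size per sweep, are 2-fair. The last round need not be completed, so *every* schedule is $\infty$-fair.

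The double-loop algorithms of (Heskes et al., 2003) replace the overcounting numbers $c_i=1-d_i$ by $\tilde c_i\ge c_i$ and bound the difference linearly. With $\kappa_i=\tilde c_i-c_i$, an outer-loop step is

$$q^{t+1}=\operatorname*{argmin}_q\Big\{F(q)+\sum_i\kappa_i\,{\rm KL}(q_i,q_i^t)\Big\}.\tag{7}$$

CCCP has $\kappa_i=d_i$, and the tighter bounds have smaller $\kappa_i$. For interior $q^t$ the solution is interior and satisfies

$$\partial_iF(q^{t+1})=\kappa_i(\operatorname{logit}q_i^t-\operatorname{logit}q_i^{t+1}).\tag{8}$$

## 3 Convex Bethe Free Energy

Convexity of (1) over the constraint set does not depend on the potentials and fails on graphs with many loops. Convexity of (2) is a weaker requirement that does depend on them. With $v_i=q_i(1-q_i)$, we call $F$ *strongly convex* if

$$\nabla^2F[\delta]\ge\frac12\sum_i\frac{\delta_i^2}{v_i}\qquad\text{for all }q\in(0,1)^N\text{ and all }\delta.\tag{9}$$

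**Theorem 3.1** *If $F$ is strongly convex, then*

1. *belief propagation has exactly one fixed point, with beliefs $q^*$;*

2. *from any interior start, and with $\kappa=\max_i\kappa_i$, the iterates (7) satisfy*
$$\sum_i{\rm KL}(q_i^*,q_i^t)\le(2\kappa+1)\Big(\frac{2\kappa}{2\kappa+1}\Big)^t\sum_i{\rm KL}(q_i^*,q_i^0);$$

3. *if the degrees, the cluster sizes, and $|\log\Psi_\alpha|$ are at most $B$ and the girth is $g$, then*
$$\frac1N\sum_i(p_i-q_i^*)^2\le Ce^{-cg},$$
*with $C,c>0$ depending only on $B$. The same holds for cluster marginals, and the approximation is asymptotically exact as $g\to\infty$.*

**Proof.** The first claim is immediate. For the second, write $q=q^t$ and $q'=q^{t+1}$. By (9),

$$0\ge F(q^*)-F(q')\ge\nabla F(q')\cdot(q^*-q')+\tfrac12\sum_i{\rm KL}(q_i^*,q_i').$$

Substitute (8) and the identity

$$(\operatorname{logit}q_i-\operatorname{logit}q_i')(q_i^*-q_i')={\rm KL}(q_i^*,q_i')+{\rm KL}(q_i',q_i)-{\rm KL}(q_i^*,q_i).$$

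This gives $\sum_i(\kappa_i+\frac12){\rm KL}(q_i^*,q_i')\le\sum_i\kappa_i{\rm KL}(q_i^*,q_i)$, which iterates to the claim.

For the third claim, draw $X$ from $P$, and let variables that share a cluster be at distance one. Let $q_i^r$ be the marginal of $X_i$ given all variables at distance at least $r$ from $i$. Let $Q_\alpha^r$ be the law of $X_\alpha$ given all variables at distance at least $r$ from every member of $\alpha$, and let $q_{\alpha i}^r$ be its marginals. For $r\ge1$ these marginals lie in a compact subinterval of $(0,1)$ that depends only on $B$.

If $4r+4\le g$, these conditional laws are computed on trees. Let $h_{\beta i}$ be the log-odds contributed to $i$ by its branch through $\beta$, clamped at depth $r$. Then $\operatorname{logit}q_i^r=\sum_{\beta\ni i} h_{\beta i}$, and $Q_\alpha^r$ has the form (3) with $u_{\alpha i}=\sum_{\beta\ni i,\,\beta\ne\alpha}h_{\beta i}$. So the middle expression in (4) vanishes if we evaluate the last term at $q_i^r$ and each $u_{\alpha i}$ at the marginals of $Q_\alpha^r$. The gradient of $\Phi_\alpha$ is Lipschitz on the compact range above, and hence

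$$\|\nabla F(q^r)\|^2\le C\sum_\alpha\sum_{i\in\alpha}(q_i^r-q_{\alpha i}^r)^2.$$

The conditioning sets of $q_i^r$, $q_{\alpha i}^r$, and $q_i^{r+1}$ are decreasing. Put $D_r=\mathbb E\|q^r-q^*\|^2$. Using $\nabla^2F\succeq2I$ and orthogonality of martingale increments, we obtain

$$4D_r\le\mathbb E\|\nabla F(q^r)\|^2\le C'\,\mathbb E\|q^r-q^{r+1}\|^2=C'(D_r-D_{r+1}).$$

Thus $D_r\le N$ decays geometrically for $r$ up to $g/4-1$, while $\|p-q^*\|^2\le D_r$ by Jensen's inequality. Cluster marginals follow because $Q_\alpha^r$ is a Lipschitz function of the $q_{\alpha i}^r$, and $\mathbb E(q_{\alpha i}^r-q_i^*)^2\le\mathbb E(q_i^r-q_i^*)^2$.

Finally, multiply the weight of $x$ by $e^{t\sum_ix_i}$, which preserves (9). The quantity $\log Z+\min F$ has derivative $\sum_i(p_i-q_i^*)$ in $t$. Both $1-p_i$ and, by (4), $1-q_i^*$ are at most $Ce^{-t}$. It follows that the quantity tends to zero as $t\to\infty$, where only the all-ones configuration contributes. Integrating over $t\ge0$ and applying dominated convergence gives $|\log Z+F(q^*)|=o(N)$. ∎

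To show that a unique fixed point is almost never found, we will use a standard argument from dynamical systems (Shub, 1987). By a *periodic schedule* we mean one that damps the log-odds with a fixed periodic pattern of step sizes in $[0,1)$, and moves every message in each period.

**Lemma 3.2** *Suppose that belief propagation has a unique fixed point, and that one period of a periodic schedule, linearized there, has spectral radius above one. Then the initial messages from which this schedule converges form a set of measure zero.*

**Proof.** A limit must be the fixed point. Split the space into the expanding subspace $E^u$ of the linearization and its invariant complement, with adapted norms. Consider two orbits in a small closed ball around the fixed point. If the $E^u$-component of their difference dominates, it keeps dominating and grows exponentially. So the set of points whose orbit stays in the ball meets each translate of $E^u$ at most once, and is null.

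Each update is real analytic. Its Jacobian determinant tends to $\prod(1-a)>0$ when all log-odds tend to infinity, and is therefore nonzero almost everywhere. Preimages of null sets are thus null, and every convergent orbit starts in one of countably many such preimages. ∎

## 4 Recurrent Networks

### 4.1 General Construction

In a Bayesian network without evidence, messages from children to parents are uniform (Pearl, 1988). The same is true if the directed graph has cycles, in which case the remaining messages can circulate forever. We build our models on this observation.

Take $m$ layers of $n$ variables, and let $j(i)$ be the layer of $i$. In every layer, each variable has $k$ parents (other than itself) and $k$ children. For $x\in\mathbb R^N$, let $\bar x\in\mathbb R^m$ collect the layer averages, and let $\bar x^i\in\mathbb R^m$ collect the corresponding averages over the parents of $i$. We require

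$$\sum_i|\bar x^i-\bar x|^2\le\frac{4m}{k}\,\|x\|^2\qquad\text{for all }x.\tag{10}$$

Two wirings will be used.

***Complete:*** $k=n-1$, and the parents of $i$ are all variables whose position within their layer differs from that of $i$. Then (10) holds, and each coordinate of $\bar x^i-\bar x$ is at most $1/k$ in absolute value on $[0,1]^N$.

***Sparse:*** $k$ is fixed, the clusters consist of a variable with its parents, and the girth tends to infinity.

Sparse wirings exist. Join each of $m$ cluster nodes to each of $m$ variable nodes by $k$ edges, add one more edge from cluster $j$ to variable $j$, and take a random $n$-fold lift. On vectors of mean zero, a sum of $k$ independent random permutation matrices has norm $2\sqrt{k-1}+o(1)$ in probability (Bordenave and Collins, 2019), which gives (10). The numbers of short cycles are asymptotically independent Poisson variables (Greenhill et al., 2010). Any given girth is therefore exceeded with probability bounded away from zero.

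Now let $f:[0,1]^m\to(0,1)^m$ be smooth, with a unique fixed point $z^*$. Below, constants in $O(\cdot)$ depend only on $f$ and $m$. The Bernstein polynomial of $f$ is $B_kf(z)=\mathbb Ef(Y)$, where the $kY_j$ are independent binomials with parameters $(k,z_j)$. The operator $B_k$ preserves affine maps, and $\|B_kf-f\|_{C^1}=O(1/k)$. By adding an affine map of size $O(1/k)$ to $f$, we thus obtain $\tilde f$ such that $B_k\tilde f$ has the same value and Jacobian at $z^*$ as $f$. For large $k$, we give the cluster of $i$ the potential

$$\Psi_i=\exp\psi_{j(i)}(x_i,\bar x^i),\qquad\psi_j(y,z)=y\log\tilde f_j(z)+(1-y)\log(1-\tilde f_j(z)).\tag{11}$$

This is a conditional probability of $x_i$ given its parents. The model can also be read as the posterior of an ordinary two-layer Bayesian network, with a uniform prior on $x$ and one observed finding per cluster.

Call the message from the cluster of $i$ to $i$ itself *forward*, with $\pi_i$ its value at $x_i=1$, and call all other messages *backward*. Suppose that all backward messages are uniform. Since $\sum_{x_i}\Psi_i=1$, their targets (5) are uniform as well, so they remain uniform under every schedule. Then $b_i=\pi_i$, and the target of $\pi_i$ is

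$$T_i(\pi)=\mathbb E\,\tilde f_{j(i)}(\bar X^i)=f_{j(i)}(\bar\pi^i)+O(1/k),\tag{12}$$

where the $X_l$ are independent with means $\pi_l$. In particular, $\pi_i=z^*_{j(i)}$ is a fixed point.

Every variable $l$ is a parent in $d_l-1$ clusters. Hence (1) is the sum, over clusters, of the divergence of $Q_\alpha$ from the product of $\Psi_i$ and the parent marginals. It is nonnegative and vanishes at this fixed point. So the fixed point is a global minimum, *however unstable it may be*.

### 4.2 From Convex Energy to Convex Free Energy

The energy of the model is governed by the cross-entropy

$$U(z)=H(z,f(z)),\qquad H(z,y)=-\sum_j\big[z_j\log y_j+(1-z_j)\log(1-y_j)\big].\tag{13}$$

**Theorem 4.1** *If $U$ is convex and $k$ is sufficiently large, then for every wiring that satisfies (10), $F$ is strongly convex with minimizer $q_i^*=z^*_{j(i)}$. The Bethe approximation is asymptotically exact along both the sparse and the complete wirings.*

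**Proof.** Write $F=\sum_\alpha R_\alpha-\sum_iS(q_i)$, with $R_\alpha=\Phi_\alpha+\sum_{l\in\alpha}S(q_l)$. Within one cluster put $\Theta_{ll'}=C_{ll'}/(v_lv_{l'})$. Apply $\delta^TC^{-1}\delta\ge2c^T\delta-c^TCc$ with $c_l=\xi_l/v_l$. For any vector $\xi$ this gives

$$\nabla^2R_\alpha[\delta]\ge-\sum_l\frac{(\xi_l-\delta_l)^2}{v_l}-\sum_{l\ne l'}\Theta_{ll'}\xi_l\xi_{l'}.\tag{14}$$

By (3), $Q_\alpha=\nu\Psi_\alpha/\mathcal N$ for a product measure $\nu$ and a normalizer $\mathcal N$. Let $G_{yy'}=\mathbb E_\nu[\Psi_\alpha\mid x_l=y,\,x_{l'}=y']/\mathcal N$, and let a dot denote averaging over an index with $\nu$. The covariance of two binary variables is the determinant of their joint table, so

$$\Theta_{ll'}=\frac{G_{11}G_{00}-G_{10}G_{01}}{G_{1\cdot}\,G_{0\cdot}\,G_{\cdot1}\,G_{\cdot0}}.\tag{15}$$

Consider the cluster of $i$, and abbreviate $\psi=\psi_{j(i)}$, $z=\bar q^i$, and $\gamma=\nabla_z\psi(1,z)-\nabla_z\psi(0,z)$. We claim that for distinct parents $l,l'$, uniformly in $q$,

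$$\Theta_{il}=\frac{\gamma_{j(l)}}k+O(k^{-3/2}),\qquad\Theta_{ll'}=\frac{\big(\nabla_z^2\psi(q_i,z)+v_i\gamma\gamma^T\big)_{j(l)j(l')}}{k^2}+O(k^{-5/2}).\tag{16}$$

The density of $Q_\alpha$ with respect to $\nu$ is bounded above and below, so $\mathbb E|\bar x^i-z|=O(k^{-1/2})$ under both measures. Flipping a parent moves $\bar x^i$ by $1/k$. Each finite difference of $G$ in a parent is therefore $1/k$ times a derivative, and this derivative may be evaluated at $z$ with error $O(k^{-1/2})$.

For the pair $(i,l)$ we get $G_{y1}/G_{y0}=1+\partial_{z_{j(l)}}\psi(y,z)/k+O(k^{-3/2})$, and (15) gives the first formula. For the pair $(l,l')$ the denominator of (15) is $1+O(1/k)$, and the numerator is

$$G_{00}(G_{11}-G_{10}-G_{01}+G_{00})-(G_{10}-G_{00})(G_{01}-G_{00}).$$

Let $h(\cdot)=\sum_y\nu_i(y)e^{\psi(y,\cdot)}/\mathcal N$, so that $h(z)=1+O(k^{-1/2})$. The numerator is $k^{-2}$ times the corresponding entry of $\nabla^2\log h(z)$, up to $O(k^{-5/2})$. This Hessian is the mean of $\nabla_z^2\psi$ plus the covariance of $\nabla_z\psi$ under the weights $\nu_i(y)e^{\psi(y,z)}$. Under these weights $y$ has mean $q_i+O(k^{-1/2})$, which gives the second formula.

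In (14), now take $\xi_l=\delta_l$ for the parents and $\xi_i=\delta_i-v_it$, where $t=\gamma\cdot\bar\delta^i$. The main terms add up to

$$-v_it^2-2(\delta_i-v_it)t-\nabla_z^2\psi(q_i,z)[\bar\delta^i]-v_it^2=-2\delta_it-\nabla_z^2\psi(q_i,z)[\bar\delta^i].$$

Since $\psi$ is affine in $y$, this is minus the full Hessian of $\psi$ in the direction $(\delta_i,\bar\delta^i)$. The error is $O(k^{-1/2})(\delta_i^2+k^{-1}\sum_l\delta_l^2)$, with the sum over the parents. Summing over clusters,

$$\nabla^2F[\delta]\ge\sum_i\frac{\delta_i^2}{v_i}-\sum_i\nabla^2\psi_{j(i)}(q_i,\bar q^i)\big[(\delta_i,\bar\delta^i)\big]-O(k^{-1/2})\|\delta\|^2.$$

Replace first $\bar\delta^i$ by $\bar\delta$, and then $\bar q^i$ by $\bar q$. By (10), Cauchy–Schwarz, and $|\bar\delta|\le\|\delta\|/\sqrt n$, each replacement costs $O(k^{-1/2})\|\delta\|^2$. The summands of the middle term are then affine in $(q_i,\delta_i)$, so this term, with its sign, equals $n\nabla^2U(\bar q)[\bar\delta]\ge0$. The difference between $f$ and $\tilde f$ contributes a further $O(1/k)\|\delta\|^2$. As $1/v_i\ge4$, we obtain (9) for large $k$.

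Exactness for sparse wirings now follows from Theorem 3.1. For the complete wiring, a configuration has weight $\exp(-nU(\bar x)+O(1))$. The configurations with $\bar x=z$ thus have total weight

$$\exp\Big(-n\sum_j{\rm KL}(z_j,f_j(z))+O(\log n)\Big).$$

The sum in the exponent is continuous and vanishes only at $z^*$. Hence $\log Z=o(n)$ and $\bar x\to z^*$ in probability. By symmetry $p_i=\mathbb E\,\bar x_{j(i)}$, and $F(q^*)=0$. ∎

### 4.3 Making the Energy Convex

Convexity of $U$ may look restrictive. However, it can always be arranged by changing the length of the vector $f(z)-z$, leaving its direction alone.

**Theorem 4.2** *Let $\phi:[0,1]^m\to(0,1)^m$ be smooth, with a unique fixed point $z^*$ at which $D\phi-I$ is invertible. Then there is a smooth function $s\ge1$, constant near $z^*$, such that*

$$f(z)=z+s(z)(\phi(z)-z)$$

*takes values in $(0,1)^m$ and has convex $U$.*

**Proof.** Put $w=\phi(z)-z$ and $y=z+sw$. For $z\ne z^*$ and $s\ge1$,

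$$\partial_sH(z,y)=s\sum_j\frac{w_j^2}{y_j(1-y_j)}>0,$$

and $H(z,y)\to\infty$ as $y$ reaches the boundary of the cube. So any value $U(z)\ge H(z,\phi(z))$ determines a unique $s(z)\ge1$. By the implicit function theorem, $s$ is smooth away from $z^*$ if $U$ is.

For a constant $s_0\ge1$, the function $U_0(z)=H(z,z+s_0w)$ is defined near $z^*$. Its Hessian at $z^*$ is

$$s_0^2(D\phi-I)^T\Lambda(D\phi-I)-\Lambda,\qquad\Lambda=\operatorname{diag}\frac1{z_j^*(1-z_j^*)}.$$

Fix $s_0$ so large that this is positive definite. Then $U_0$ is convex on a ball of some radius $3\rho$ around $z^*$. Let $\chi$ be a smooth cutoff supported in this ball and equal to one up to radius $2\rho$. Let $e$ be smooth and convex, with $e=0$ on $[0,\rho^2]$ and $e'>0$ beyond. Take

$$U=\chi U_0+(1-\chi)H(z,\phi(z))+M\,e(|z-z^*|^2).$$

This is convex up to radius $2\rho$. Outside that radius, the Hessian of the last term is at least $2Me'(4\rho^2)I$, so $U$ is convex everywhere for large $M$. Moreover $U\ge H(z,\phi(z))$, and $s=s_0$ up to radius $\rho$. ∎

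For forward messages that are constant on layers, parallel belief propagation with a common step size is now the Euler scheme for

$$\dot z=s(z)(\phi(z)-z)+O(1/k),$$

with the error measured in $C^1$. Any smooth vector field that points strictly into the cube is a positive multiple of some $\phi(z)-z$. So every such field with a single nondegenerate zero, up to a change of time and an arbitrarily small perturbation, describes belief propagation on models with a strongly convex and asymptotically exact Bethe free energy.

### 4.4 A Trap for Every Schedule

A limit cycle is not yet enough, because an adaptive schedule can treat each message differently and try to steer the averages inward. We therefore surround the fixed point by a barrier in which every update pushes outward.

**Theorem 4.3** *For every $\varepsilon>0$ and $1\le K\le\infty$ there is a sequence of binary models with uniformly bounded log potentials, and with bounded degrees and cluster sizes if $K<\infty$, that has the following properties.*

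1. *Minimization succeeds: $F$ is strongly convex, so every double-loop algorithm (7) converges geometrically to $q^*$.*

2. *The minimum is accurate: the Bethe approximation is asymptotically exact.*

3. *No schedule works: start from uniform messages and use any $K$-fair schedule. At any time when $r\ge0$ rounds have been completed,*
$$\frac1N\sum_i|b_i-p_i|\ge1-\varepsilon-\tfrac12e^{-r}.$$

4. *Restarts do not help: every periodic schedule fails to converge from almost all initial messages.*

**Proof.** *The map.* Put $\eta=\min(10^{-3},\varepsilon/8)$ and $\eta_0=\eta/13$, and fix $m\ge2/\eta$. Choose three smooth functions as follows.

- $\sigma$ is nondecreasing, equals $\eta_0$ for $t\le-0.05$, and equals $1-\eta_0$ for $t\ge0.05$. It has $\sigma(0)=\frac13$, $\sigma'(0)>1$, and $\sigma(t)\ne\frac13+t$ for $0<|t|\le0.05$.
- $\tau$ is odd and nondecreasing, vanishes on $[-0.2,0.2]$, and equals 1 for $t\ge\frac14$.
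- $\omega:\mathbb R^2\to[\eta_0,1-\eta_0]$ equals $1-\eta_0$ near the origin and $\eta_0$ outside $(-0.05,0.05)^2$.

With $\zeta_j=z_j-\frac13$, define

$$\phi_1=\sigma(\zeta_1-\tau(\zeta_2)),\qquad\phi_2=\sigma(\zeta_2+\tau(\zeta_1)),\qquad\phi_j=\omega(\zeta_1,\zeta_2)\quad(j\ge3).\tag{17}$$

The first two layers are switches that flip each other in turn. The remaining layers report whether these two are near equilibrium.

Consider the four signed coordinates $(\ell_0,\ell_1,\ell_2,\ell_3)=(\zeta_1,\zeta_2,-\zeta_1,-\zeta_2)$, with indices modulo 4. Direction $h$ refers to one of the first two layers and points toward one *end* of $[0,1]$, where $\ell_h\ge\frac13$. By (17), the corresponding coordinate of $\phi$ is at distance $\eta_0$ from this end whenever $\ell_h-\tau(\ell_{h+1})\ge0.05$. This holds in particular if $h$ is *protected*, by which we mean

$$\ell_h\ge0.05\quad\text{and}\quad\ell_{h+1}\le0.2 .$$

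Since $\ell_{h+2}=-\ell_h$, the inequality $\ell_h\ge0.05$ implies that $h$ or $h+1$ is protected.

Let $h$ be protected. If $\ell_h\le\frac14$, then $\phi$ moves $z$ in direction $h$ by at least $\frac13-\eta_0-\frac14>\frac1{13}$. If $\ell_h>\frac14$, then $\ell_{h+1}-\tau(\ell_{h+2})=\ell_{h+1}+1\ge\frac13$, and $\phi$ moves $z$ by more than $\frac1{13}$ in direction $h+1$. So there is no fixed point with $\max_h\ell_h\ge0.05$. The only one is

$$z^*=(\tfrac13,\tfrac13,1-\eta_0,\dots,1-\eta_0),\qquad D\phi(z^*)=\operatorname{diag}(\sigma'(0),\sigma'(0),0,\dots,0).$$

Let $f$ be given by Theorem 4.2. Use complete wirings if $K=\infty$, and sparse wirings with a large fixed $k$ otherwise. Properties 1 and 2 follow from Theorems 4.1 and 3.1.

Where $\max_h\ell_h\ge0.05$ we have $s<13$, because $f$ stays in the cube. If $\phi_j$ is at distance $\eta_0$ from an end and $z_j$ at distance $\Delta$, then $f_j$ is at distance $s\eta_0-(s-1)\Delta\le\eta$. In this region, therefore, *$f$ is within $\eta$ of the end of every protected direction, and $f_j\le\eta$ for $j\ge3$.*

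*Local averages.* We show that in each round all but at most $\eta n$ *exceptional* variables satisfy

$$|T_i(\pi)-f_{j(i)}(\bar\pi)|\le\eta\quad\text{throughout the round.}\tag{18}$$

For the complete wiring with large $n$, this follows from (12) with no exceptions.

For $K<\infty$, write $\pi(t)=\pi(0)+V^+(t)-V^-(t)$, where $V^\pm$ accumulate the upward and downward moves in the round. Both are nondecreasing with values in $[0,K]^N$. Let $V$ be one of them, interpolated linearly in time, and fix $\theta>0$. Choose at most $mK/\theta+2$ checkpoints, between which each coordinate of $\bar V$ grows by at most $\theta$. By (10), at each checkpoint at most $4mK^2N/(k\theta^2)$ variables have $|\bar V^i-\bar V|>\theta$. If this never happens to $i$, then by monotonicity each coordinate of $\bar V^i$ stays within $2\theta$ of that of $\bar V$ at all times.

Apply (10) to $\pi(0)$ as well. All but $O(K^3\theta^{-3}n/k)$ variables then have $\bar\pi^i$ within $5\theta$ of $\bar\pi$, in each coordinate and throughout the round. Since $f$ is Lipschitz, (18) follows from (12) by taking first $\theta$ small and then $k$ large.

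*The barrier.* From now on we evaluate $\ell_h$ at $\bar\pi$. Uniform messages have $\ell_0=\frac16$. Suppose that a round starts with $\max_h\ell_h\ge\frac16$. We show that $\max_h\ell_h\ge0.16$ throughout the round, and that $\max_h\ell_h\ge\frac16$ again when it is completed.

Define $\hat\ell_h$ in the same way as $\ell_h$, but hold the exceptional messages at their starting values and clip the others to $[2\eta,1-2\eta]$. Then $|\hat\ell_h-\ell_h|\le3\eta$. If $h$ is protected, all nonexceptional targets in its layer are within $2\eta$ of its end. Thus $\hat\ell_h$ cannot decrease in the next step, whatever the step sizes are.

Let $L=\max_h\hat\ell_h\ge0.1$ be attained at $h$. Either $h$ is protected, or $h+1$ is protected and $\hat\ell_{h+1}>0.19$. In both cases $\min(L,0.19)$ does not decrease. Consequently $L\ge\frac16-3\eta$ and $\max_h\ell_h\ge\frac16-6\eta\ge0.16$ throughout the round.

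If $L$ reaches $0.19$, the round ends with $\max_h\ell_h>\frac16$. Suppose instead that a round is completed with $L<0.19$ throughout. Then all $\ell_h$ stay below $0.193$, and the initially leading direction $h$ stays protected. The mean distance $\Delta$ of its layer to its end is initially at least $\frac13-0.193>0.14$. Each message has $\prod(1-a)\le e^{-1}$ over the round, so the final mean distance is at most $\Delta/e+3\eta$. Hence $\ell_h$ grows by more than $0.08$ and ends above $0.24$, a contradiction.

*The error.* By induction, $\max_h\ell_h\ge0.16$ at all times. In a layer $j\ge3$, all nonexceptional targets are therefore at most $2\eta$. Let $E$ be the layer average of $\max(\pi_i-2\eta,0)$, initially at most $\frac12$. If a round starts at value $E_0$, then $E\le E_0+\eta$ during the round, and $E\le E_0/e+\eta$ at its completion. With $r$ rounds completed, we get $E\le\frac12e^{-r}+3\eta$, and so

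$$\bar\pi_j\le\tfrac12e^{-r}+5\eta\qquad(j\ge3).\tag{19}$$

These layers contain a fraction at least $1-\eta$ of the variables, and they have $q_i^*\ge1-\eta$. Hence $\frac1N\sum_i|b_i-q_i^*|\ge1-7\eta-\frac12e^{-r}$. After dropping finitely many models, $\frac1N\sum_i|p_i-q_i^*|\le\eta$, which gives property 3.

*Instability.* The Jacobian of $B_k\tilde f$ at $z^*$ equals $Df(z^*)$. It is diagonal, with first entry $\lambda=1+s_0(\sigma'(0)-1)>1$. Perturbations of the forward messages in the first layer thus form an invariant subspace of each linearized update. On it, the update replaces $\delta_i$ by $(1-a)\delta_i+a\lambda\bar\delta_1^i$, which is a nonnegative matrix. Starting from the all-ones vector, all entries stay at least 1, and each exceeds 1 once it has been moved. One period therefore has spectral radius above one, and Lemma 3.2 gives property 4. ∎

The bound (19) is linear in the beliefs. Averaging the oscillating beliefs over time therefore does not repair them either.

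### 4.5 Related Work

In (Heskes, 2002) it is shown that stable fixed points are local minima of the Bethe free energy, and a numerical example is given of a minimum that stays unstable under damping. Stability and curvature are compared further in (Mooij and Kappen, 2005; Watanabe and Fukumizu, 2009), and for Gaussian models with uniform damping in (Watanabe, 2026). Closest to our question is (Knoll et al., 2018), where the fixed points of small models are enumerated numerically and accurate ones are found to be unstable. We know of no earlier example that is provably accurate and defeats all dampings, or that defeats adaptive schedules.

The classical accuracy results rest on correlation decay or monotonicity (Tatikonda and Jordan, 2002; Dembo and Montanari, 2010), and these properties also make belief propagation converge. Potential-dependent conditions for uniqueness and convexity appear in (Heskes, 2004; Leisenberger et al., 2024).

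Several of our tools are borrowed. The rate in Theorem 3.1 uses the three-point identity of (Chen and Teboulle, 1993). Conditioning on the outside of a growing ball is the usual backward martingale for Gibbs measures (Georgii, 1988). Our models are noisy versions of those used to count fixed points of Boolean networks (Correale et al., 2006).

## 5 Boltzmann Machines

The models above have large clusters. If we only ask for failure of damped parallel updates, pairwise interactions suffice. The mechanism is then negative feedback with a delay.

Let $\mathcal G$ be a non-bipartite $d$-regular Ramanujan graph, so that its adjacency matrix satisfies $A\succeq-2\sqrt{d-1}\,I$. For infinitely many $d$, such graphs exist with arbitrarily large girth (Lubotzky et al., 1988). On spins $s_i=\pm1$ take the weights

$$\exp\Big(\sum_is_i-\frac{10}d\sum_{\{i,l\}\in\mathcal G}s_is_l\Big).\tag{20}$$

Now replace every edge by a path of three edges of weight $-J$, where $\tanh^3J=\tanh(10/d)$. The two new spins on each path have no threshold.

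**Theorem 5.1** *For large fixed $d$ and girth tending to infinity, these Boltzmann machines have the following properties.*

1. *Belief propagation has a unique fixed point, and every double-loop algorithm (7) converges to its beliefs.*
2. *The Bethe approximation is asymptotically exact.*
3. *For every step size $a\in(0,1)$, parallel belief propagation with log-domain damping fails to converge from almost all initial messages.*

**Proof.** For the model (20), formula (15) gives $\Theta_{il}=-40/d+O(d^{-2})$ on each edge. Taking $\xi=\delta$ in (14),

$$\nabla^2F[\delta]\ge\sum_i\frac{\delta_i^2}{v_i}+\frac{40}d\,\delta^TA\delta-O(1/d)\|\delta\|^2.$$

So $F$ is strongly convex for large $d$, and Theorem 3.1 applies to (20).

Summing out the new spins returns (20) up to a constant factor. Because the Bethe approximation is exact on a path, the fixed points of the two models correspond one-to-one, and $\log Z+\min F$ is the same for both. The exact and approximate marginals of a new spin are the same linear function of the exact and approximate marginals of its original edge. This gives uniqueness and property 2.

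By (4) and (8), we have $(1+\kappa_i)\operatorname{logit}q_i^{t+1}=\kappa_i\operatorname{logit}q_i^t+O(1)$, so the iterates stay in a compact subset of the interior. Each step lowers $F$ by at least $\sum_i\kappa_i{\rm KL}(q_i^{t+1},q_i^t)$. With (8) this gives $\nabla F(q^t)\to0$, and the iterates converge to the only stationary point.

Finally, consider messages that depend only on their position along a directed path. In terms of cavity fields, and with $T(u)=-\operatorname{artanh}(\tanh J\tanh u)$, the undamped update is

$$h_1\Leftarrow T(1+(d-1)h_3),\qquad h_2\Leftarrow T(h_1),\qquad h_3\Leftarrow T(h_2).$$

This map has a fixed point, which must be the unique one. As $d\to\infty$, its value of $u=1+(d-1)h_3$ tends to the root of $u=1-10\tanh u$, where $0<\tanh u<0.1$. The product of the three slopes is $-\Gamma$, with $\Gamma\to10(1-\tanh^2u)>9.9$.

The Jacobian therefore has the eigenvalue $\lambda=\Gamma^{1/3}e^{\mathrm i\pi/3}$, whose real part exceeds one once $\Gamma>8$. Then $|1-a+a\lambda|>1$ for all $a>0$, and Lemma 3.2 gives property 3. ∎

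## 6 Discussion

The middle range exists, and in general the failure of belief propagation says nothing about the quality of the Bethe approximation. On the same model, explicit minimization can have vanishing error while message passing has nearly the largest error possible. Uniqueness of the fixed point and strong convexity of (2) do not prevent this.

The construction also shows what a double loop adds to damping. In a recurrent network the Bethe free energy measures how far each variable is from the prediction of its parents. Descending it requires this mismatch to be reported back to the parents, but under (6) the backward messages never leave their uniform values. The bound in (7) acts as evidence on every variable and thereby switches them on.

The results have several limitations. The models are designed, and we make no claim about how often the middle range occurs in applications. For arbitrary schedules our degrees grow with the required accuracy, and we do not know whether fixed degree suffices. The bound for adaptive schedules uses the uniform start, while generic starts are treated only for periodic schedules.

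Not every single-loop scheme is of the form (6). We do not cover separately scheduled variable-to-cluster messages. Nor do we cover damping a *belief* and then dividing out an undamped message, which creates backward messages and amounts to a double loop with a one-step inner loop. It would be interesting to know whether such a truncated inner loop always suffices under (9), and how the picture changes for Kikuchi approximations on graphs with many short loops.
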